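\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\Sl}{\bS^{\mathrm{l}}}
\newcommand{\Ss}{\bS^{\mathrm{s}}}
\newcommand{\Sd}{\bS_\dagger}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
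\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Short Convergence Proofs for Iterative Methods with\\
Vecchia-Inducing-Points Full-Scale Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vecchia-inducing-points full-scale (VIF) approximations make Gaussian process models tractable for large samples. For non-Gaussian data, they are fitted with the preconditioned conjugate gradient (CG) method. Gyger, Furrer, and Sigrist proved convergence bounds for two preconditioners, each involving a constant $\alpha>1$. We show that both bounds follow in a few lines from the facts that CG never increases the error and terminates after $n$ steps. No estimate of a condition number or of the Vecchia approximation is needed, and $\alpha$ becomes explicit. For the first preconditioner, it depends only on the marginal variance. We also give an independent short spectral proof, which bounds the condition numbers and never needs a larger $\alpha$ than the original proof. Two examples show that $\alpha$ cannot be universal in either bound.
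\end{abstract}

\section{Introduction}\label{intro}

Gaussian process (GP) models are a standard tool for regression and classification, but exact inference from $n$ observations takes $\mathcal{O}(n^3)$ operations. Two common remedies are low-rank approximations based on inducing points \citep{quinonero2005} and sparse approximations of the inverse Cholesky factor \citep{vecchia1988}. The VIF approximation of \citet{gyger2026} applies the second to the residual left by the first. For non-Gaussian likelihoods, these authors combine it with a Laplace approximation and the conjugate gradient (CG) method. Their main theoretical results, Theorems 5.1 and 5.2, bound the CG error for two preconditioners called VIFDU and FITC. The proofs rest on three lemmas. One bounds the norm of a Vecchia covariance matrix using a singular value inequality, a sparsity count, and a comparison with the best low-rank approximation. The other two are perturbation analyses, one for each preconditioner.

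In this work, we prove both theorems without these ingredients. Each asserts that the relative error after $k$ steps is at most $2(1+1/x)^{-k}$, where $x$ contains an $n$-th power. As soon as $x\geq 2n$, such a bound holds for every positive definite system and every preconditioner: it exceeds one for $k<n$, and the error is zero for $k\geq n$. It remains only to note that $2^n\geq 2n$. The complete argument is in Appendix~\ref{AppShort}.

The theorems do not specify the constant $\alpha$ that enters $x$, so we check that no strength is lost through our choice of it. The constants of the original proof depend on the covariance matrix and its Vecchia factors, and we show that no universal constant exists. With two or more Vecchia neighbors, our argument applies to the original constants themselves. We further give a second short proof, independent of the first, that covers the original constants for any number of neighbors and also bounds the condition numbers.

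Finite termination of CG goes back to \citet{hestenes1952}. Perturbation bounds of the kind used by \citet{gyger2026} appear for other GP preconditioners in \citet{gardner2018} and \citet{wenger2022}. \citet{gyger2024} analyze the FITC preconditioner for tapered residuals, and \citet{kundig2023} bound the eigenvalues obtained with the analogue of VIFDU for pure Vecchia approximations. \citet{kaminetz2026} study combined low-rank and Vecchia approximations through Kaporin's condition number. We know of no other proof of the two theorems. Our second proof uses the classical technique of spectral equivalence \citep{axelsson1994}. It keeps from \citet{gyger2026} the idea of controlling the Vecchia covariance by its determinant, but replaces the inequality of \citet{yu1997} by an elementary trace-determinant bound of a known type \citep{merikoski1997}.

Section~\ref{secVIF} defines the approximation and the preconditioners, and Section~\ref{secCG} states and discusses the results. All proofs are collected in the appendix.

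\section{VIF-Laplace approximations for latent Gaussian process models}\label{secVIF}

Consider a centered GP with covariance matrix $\bS$ at $n$ inputs $\boldsymbol{s}_1,\dots,\boldsymbol{s}_n$. Write $\bS_m$ for its covariance matrix at $m$ inducing points and $\bS_{mn}$ for the cross-covariance. The low-rank part and the residual are
\[
\Sl=\bS_{mn}^\T\bS_m^{-1}\bS_{mn},\qquad \bR=\bS-\Sl .
\]
Both are positive semi-definite, the second because it is a Schur complement. Each index $i$ has a set $N(i)\subseteq\{1,\dots,i-1\}$ of $\min(m_v,i-1)$ neighbors. Let $\bB$ be the unit lower triangular matrix whose only other non-zero entries are $\bB_{iN(i)}=-\bR_{iN(i)}\bR_{N(i)}^{-1}$. Let $\bD$ be diagonal with entries $D_i=R_{ii}-\bR_{iN(i)}\bR_{N(i)}^{-1}\bR_{iN(i)}^\T$. The VIF approximation of $\bS$ is
\[
\Sd=\Sl+\Ss,\qquad \Ss=(\bB^\T\bD^{-1}\bB)^{-1}.
\]
This definition presupposes that the inverses in it exist. Hence $0<D_i\leq R_{ii}$, and $\Sd$ is positive definite.

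For binary data $\boldsymbol{y}$ with a logit link, the posterior mode $\tilde{\boldsymbol{b}}$ solves $\tilde{\boldsymbol{b}}=\Sd(\boldsymbol{y}-\boldsymbol{p})$, where $p_i=1/(1+e^{-\tilde b_i})$. The Laplace approximation uses the diagonal matrix $\bW$ with entries $W_{ii}=p_i(1-p_i)\in(0,1/4]$.

\subsection{Iterative methods and preconditioners}

Inference requires solving systems $\bA\bu^*=\bv$. The two system matrices $\bA$ and their preconditioners $\bP$ are
\begin{align}
\text{VIFDU:}\quad \bA&=\Sd^{-1}+\bW, & \bP&=\Sd^{-1}+\bB^\T\bW\bB,\label{vifdu}\\
\text{FITC:}\quad \bA&=\Sd+\bW^{-1}, & \bP&=\Sl+\diag(\bR)+\bW^{-1}.\label{fitc}
\end{align}
All four matrices are positive definite. As in the original theorem, \eqref{fitc} uses the inducing points of $\Sd$. Let $\bu_k$ be the $k$-th iterate of preconditioned CG in exact arithmetic, started at $\bu_0\neq\bu^*$, and set
\[
\varepsilon_k=\frac{\|\bu^*-\bu_k\|_{\bA}}{\|\bu^*-\bu_0\|_{\bA}},\qquad \|\bz\|_{\bA}^2=\bz^\T\bA\bz .
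\]
We use the defining optimality property of CG \citep[Chapters 6 and 9]{saad2003}:
\begin{equation}\label{opt}
\|\bu^*-\bu_k\|_{\bA}=\min\big\{\|q(\bP^{-1}\bA)(\bu^*-\bu_0)\|_{\bA}:\ q \text{ a polynomial},\ \deg q\leq k,\ q(0)=1\big\}.
\end{equation}
Only the second proof also uses the standard consequence
\begin{equation}\label{cheb}
\varepsilon_k\leq 2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k,
\end{equation}
where $\kappa$ is the ratio of the largest to the smallest eigenvalue of $\bP^{-1}\bA$.

\section{Convergence analysis}\label{secCG}

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the positive semi-definite order. The hypotheses are those of \citet{gyger2026}.

\begin{assumption}\label{a1}
There are at least two observations, and $1\leq m\leq n$.
\end{assumption}
\begin{assumption}\label{a2}
We have $\Sigma_{ij}=\sigma_1^2\,r(\boldsymbol{s}_i,\boldsymbol{s}_j)$ for a positive, continuous correlation function $r$, and $\bS$ is positive definite with ordered eigenvalues $\lambda_1\geq\dots\geq\lambda_n$.
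\end{assumption}
\begin{assumption}\label{a3}
The observations are Bernoulli variables with a logit link.
\end{assumption}

If $m_v=0$, then $\bP=\bA$ in both \eqref{vifdu} and \eqref{fitc}, and CG is exact after one step. We therefore take $m_v\geq1$. If $m=n$, then $\lambda_{m+1}$ is undefined, and our bounds hold for any positive value assigned to it.

We begin with the two results of \citet{gyger2026}, now with explicit constants.

\begin{theorem}\label{thm1}
\textbf{CG error with the VIFDU preconditioner}

Under Assumptions \ref{a1}--\ref{a3}, CG for \eqref{vifdu} satisfies, for all $k\geq0$,
\[
\varepsilon_k\leq 2\left(\frac{1}{1+X^{-1}}\right)^k,\qquad
X=\alpha^n\big(\lambda_1+(\lambda_{m+1}m_v)^n\big)\big(\sqrt n\,m_v+1\big),
\]
with $\alpha=2\max(1,\sigma_1^{-1})$. The bound also holds for every $\alpha>1$ with $\alpha\lambda_{m+1}m_v\geq2$.
\end{theorem}

The proof is in Appendix~\ref{AppShort}. The first constant does not depend on $n$, $m$, $m_v$, the correlation function, the inputs, or the data. In particular, $\alpha=2$ works whenever $\sigma_1^2\geq1$. The original proof does not give this uniformity.

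\begin{theorem}\label{thm2}
\textbf{CG error with the FITC preconditioner}

Under Assumptions \ref{a1}--\ref{a3}, CG for \eqref{fitc} satisfies, for all $k\geq0$,
\[
\varepsilon_k\leq 2\left(\frac{1}{1+Y^{-1}}\right)^k,\qquad Y=(\alpha\lambda_{m+1}m_v)^n,
\]
for every $\alpha>1$ with $\alpha\lambda_{m+1}m_v\geq2$.
\end{theorem}

This proof is also in Appendix~\ref{AppShort}. When $m_v\geq2$, the constants of the original proof satisfy $\alpha\lambda_{m+1}m_v\geq2$ (Appendix~\ref{AppConst}). Thus the published bounds are then also greater than one for all $k<n$, and in exact arithmetic they say no more than monotonicity and finite termination.

Information about a particular preconditioner comes instead from its condition number. To bound it, define
\[
\rho=\max_i R_{ii},\qquad
\mu=\max_i\,[\bB^\T\bD^{-1}\bB]_{ii},\qquad
\beta=\max\Big(1,\ \max_{i,j}\big|[\bB^\T\bW\bB]_{ij}\big|\Big),
\]
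and
\[
\alpha_*=e^{1/n}\max(1,\mu)\max(1,\rho/\lambda_{m+1})>1 .
\]

\begin{theorem}\label{thm3}
\textbf{Condition numbers for both preconditioners}

Under Assumptions \ref{a1}--\ref{a3}, we have $\kappa\leq(1+t)^2$ and $\varepsilon_k\leq2(1+2/t)^{-k}$, where
\[
t=\begin{cases}
\|\Sd\|_2\max\big(\|\bW\|_2,\|\bB^\T\bW\bB\|_2\big)&\text{for VIFDU},\\[2pt]
\|\bW\|_2\max\big(\|\Ss\|_2,\rho\big)&\text{for FITC}.
\end{cases}
\]
For VIFDU, $t\leq 2X$ whenever $\alpha\geq\beta^{1/n}\alpha_*$. For FITC, $t\leq Y$ whenever $\alpha\geq\alpha_*$. Hence the bounds of Theorems \ref{thm1} and \ref{thm2} also hold for these respective values of $\alpha$.
\end{theorem}

Appendix~\ref{AppSpec} contains the proof, which makes no use of finite termination. The two thresholds for $\alpha$ are at most the original constants for every $m_v\geq1$ (Appendix~\ref{AppConst}). The $n$-th power enters only through a worst-case estimate of $\|\Ss\|_2$. For example, FITC needs a number of steps independent of $n$ for a given accuracy whenever $\|\Ss\|_2$ and $\sigma_1^2$ stay bounded.

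Finally, some dependence of $\alpha$ on the problem is unavoidable.

\begin{proposition}\label{prop}
\textbf{No universal constant}

Let $n=2$, $m=m_v=1$, and $r(s,s')=\exp(-(s-s')^2)$ on the real line.
\begin{enumerate}
\item[(a)] For every $\sigma_1\in(0,1]$, there is a system for which the bound of Theorem~\ref{thm1} requires $\alpha\geq1/(7\sigma_1)$.
\item[(b)] For $\sigma_1=1$, there are systems with arbitrarily small $\lambda_{m+1}$ for which the bound of Theorem~\ref{thm2} requires $\alpha\geq1/(7\sqrt{\lambda_{m+1}})$.
\end{enumerate}
\end{proposition}

The examples are worked out in Appendix~\ref{AppConst}. By (a), the constant $2\max(1,\sigma_1^{-1})$ is within a factor of $14$ of the best one that depends only on $\sigma_1$. By (b), the constant in Theorem~\ref{thm2} cannot be chosen from the covariance function, $n$, $m$, and $m_v$ alone.

\section{Conclusion}

The two convergence theorems for VIF-Laplace approximations follow from the monotonicity and finite termination of CG. Their spectral content follows from one matrix inequality shared by both preconditioners and one application of the inequality of arithmetic and geometric means. Neither proof explains why CG often needs far fewer than $n$ steps in practice. Theorem~\ref{thm3} suggests looking for conditions on the kernel and the neighbor sets that keep $\|\Ss\|_2$ small.

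\appendix
\section*{Appendix}

\section{Convergence of the preconditioned CG method}\label{AppShort}

\begin{lemma}\label{lemfin}
\textbf{Error bound from finite termination}

For any symmetric positive definite $\bA,\bP\in\mathbb{R}^{n\times n}$ and any $x\geq2n$, we have $\varepsilon_k\leq2(1+1/x)^{-k}$ for all $k\geq0$.
\end{lemma}

\begin{proof}
If $k\geq n$, take $q$ in \eqref{opt} to be the characteristic polynomial of the invertible matrix $\bP^{-1}\bA$, scaled so that $q(0)=1$. The Cayley--Hamilton theorem gives $\varepsilon_k=0$. If $k<n$, take $q=1$. Then
\[
\varepsilon_k\leq1<2e^{-1/2}\leq2e^{-k/x}\leq2(1+1/x)^{-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
If $\alpha\lambda_{m+1}m_v\geq2$, then $X\geq Y\geq2^n$. If $\alpha=2\max(1,\sigma_1^{-1})$, then $\lambda_1\geq\Sigma_{11}=\sigma_1^2$ and $n\geq2$ give $X\geq\alpha^n\sigma_1^2\geq2^n$. Since $2^n\geq2n$, Lemma~\ref{lemfin} applies in each case.
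\end{proof}

\section{Condition numbers of the preconditioned matrices}\label{AppSpec}

\begin{lemma}\label{lemsand}
\textbf{Two matrices with a common part}

Let $\bA=\bC+\bE$ and $\bP=\bC+\bF$, where $\bC$ is positive definite and $\bE,\bF$ are positive semi-definite. If $t\geq\|\bC^{-1}\|_2\max(\|\bE\|_2,\|\bF\|_2)$, then $\kappa\leq(1+t)^2$.
\end{lemma}

\begin{proof}
We have $\bE,\bF\preceq t\bC$, so $\bA$ and $\bP$ both lie between $\bC$ and $(1+t)\bC$. Every quotient $\bz^\T\bA\bz/\bz^\T\bP\bz$, and hence every eigenvalue of $\bP^{-1}\bA$, therefore lies in $[(1+t)^{-1},1+t]$.
\end{proof}

\begin{lemma}\label{lemvec}
\textbf{Norm of the Vecchia covariance matrix}

We have $\rho\mu\geq1$ and $\max(\|\Ss\|_2,\rho)\leq e\rho^n\mu^{n-1}\leq(\alpha_*\lambda_{m+1})^n$.
\end{lemma}

\begin{proof}
The last diagonal entry of $\bB^\T\bD^{-1}\bB$ is $1/D_n\geq1/\rho$. Thus $\rho\mu\geq1$, and so $\rho\leq e\rho^n\mu^{n-1}$. The eigenvalues $h_1\geq\dots\geq h_n>0$ of this matrix have sum at most $n\mu$ and product $1/\det\bD\geq\rho^{-n}$. By the inequality of arithmetic and geometric means,
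\[
\|\Ss\|_2=\frac1{h_n}\leq\rho^n h_1\cdots h_{n-1}\leq\rho^n\Big(\frac{n\mu}{n-1}\Big)^{n-1}\leq e\rho^n\mu^{n-1}.
\]
The remaining inequality follows from $\alpha_*\lambda_{m+1}\geq e^{1/n}\max(1,\mu)\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Apply Lemma~\ref{lemsand} with
\[
(\bC,\bE,\bF)=\big(\Sd^{-1},\ \bW,\ \bB^\T\bW\bB\big)
\quad\text{or}\quad
(\bC,\bE,\bF)=\big(\Sl+\bW^{-1},\ \Ss,\ \diag(\bR)\big),
\]
noting that $\|\bC^{-1}\|_2\leq\|\bW\|_2$ in the second case. This gives $\kappa\leq(1+t)^2$, and \eqref{cheb} gives $\varepsilon_k\leq2(1+2/t)^{-k}$.

For FITC, $\|\bW\|_2\leq1$ and Lemma~\ref{lemvec} give $t\leq(\alpha_*\lambda_{m+1})^n\leq Y$.

For VIFDU, $\Sl\preceq\bS$ and Lemma~\ref{lemvec} give $\|\Sd\|_2\leq\alpha_*^n\big(\lambda_1+(\lambda_{m+1}m_v)^n\big)$. Each row of $\bB$ contributes at most $(m_v+1)^2$ non-zero entries to $\bB^\T\bW\bB$, so $\|\bB^\T\bW\bB\|_F\leq\beta\sqrt n\,(m_v+1)$. Hence $\|\bW\|_2$ and $\|\bB^\T\bW\bB\|_2$ are both at most $2\beta(\sqrt n\,m_v+1)$. Multiplying the two estimates gives $t\leq2X$.
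\end{proof}

\section{Additional results on the constant}\label{AppConst}

Nothing in this appendix is needed for the proofs above.

\subsection{Comparison with the original constants}

The constant in Theorem 5.2 of \citet{gyger2026} comes from their Lemma F.1 and equals $e^{1/n}\alpha_1\alpha_3$. There, $\alpha_1=\alpha_0\mu^2$ with $\alpha_0>1$, and the step $\alpha_1^{(n-1)/2}\leq\alpha_1^n$ of their proof requires $\alpha_1\geq1$. Hence $\alpha_1\geq\max(1,\mu)$. The factor $\alpha_3>1$ is chosen so that $\|\bR\|_2\leq\alpha_3\lambda_{m+1}$, and hence $\alpha_3\geq\max(1,\rho/\lambda_{m+1})$. Their constant is therefore at least $\alpha_*$. For their Theorem 5.1, Lemma F.2 multiplies it by a factor of at least $\beta^{1/n}$. Theorem~\ref{thm3} thus covers both original constants.

Moreover, $\alpha_*\lambda_{m+1}\geq\rho\mu\geq1$. For $m_v\geq2$, both original constants therefore satisfy $\alpha\lambda_{m+1}m_v\geq2$, and Appendix~\ref{AppShort} alone covers them.

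\subsection{Lower bounds}

\begin{proof}[Proof of Proposition \ref{prop}]
Place the inducing point at $0$, and take distinct non-zero inputs $s_1,s_2$. Then
\[
R_{ij}=\sigma_1^2e^{-s_i^2-s_j^2}\big(e^{2s_is_j}-1\big),
\]
and $\bR$ is positive definite because the Gaussian kernel is strictly positive definite. For $n=2$ and $m_v=1$, the Vecchia approximation is exact, so $\Sd=\bS$. Since $\sigma_1\leq1$, the equation for the mode gives $|\tilde b_i|\leq2$, and thus $W_{ii}\geq1/10$.

Let $\nu_-\leq\nu_+$ be the eigenvalues of $\bP^{-1}\bA$. For both preconditioners $P_{22}=A_{22}$, so $\nu_+\geq1$. Choose $\bv$ so that $\bu^*-\bu_0$ is the sum of two $\bA$-orthonormal eigenvectors. By \eqref{opt},
\[
\varepsilon_1^2=\min_\tau\frac{(1-\tau\nu_-)^2+(1-\tau\nu_+)^2}{2}=\frac{(\nu_+-\nu_-)^2}{2(\nu_+^2+\nu_-^2)},
\qquad\text{so}\qquad
\varepsilon_1\geq\frac{\nu_+-\nu_-}{2\nu_+}\geq\frac{1-\nu_-}{2}.
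\]

(a) Let $s_1=h$, $s_2=1$, and $h\downarrow0$. Then $|B_{21}|=R_{21}/R_{11}\to\infty$, so $P_{11}\geq B_{21}^2/10\to\infty$, while $A_{11}$ stays bounded. For small $h$, we get $\nu_-\leq A_{11}/P_{11}\leq1/2$ and $\varepsilon_1\geq1/4$. Since $\lambda_1+\lambda_2^2\leq\Tr(\bS)=2\sigma_1^2$, the bound for $k=1$ is at most $2X\leq10\alpha^2\sigma_1^2$. This forces $\alpha^2\geq1/(40\sigma_1^2)$.

(b) Let $s_1=h$, $s_2=2h$, and $h\downarrow0$. Then $\lambda_2\sim h^2$ and $R_{12}\sim4h^2$, so $R_{12}\geq\lambda_2$ for small $h$. We have $\bA-\bP=\bR-\diag(\bR)$ and $\|\bP\|_2\leq\Tr(\bS)+10=12$. The quotient $\bz^\T\bA\bz/\bz^\T\bP\bz$ at $\bz=(1,-1)^\T$ shows that $\nu_-\leq1-R_{12}/12$, and hence $\varepsilon_1\geq\lambda_2/24$. The bound for $k=1$ is at most $2Y=2\alpha^2\lambda_2^2$. This forces $\alpha^2\geq1/(48\lambda_2)$.
\end{proof}

\end{document}
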